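# Exact Dual Gain Threshold of Modified ADMM for Distributed Nonconvex Optimization: Dimension Dependence and NP-Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how small the dual gain can be in the modified alternating direction method of multipliers (ADMM) of Yi et al. and in its linearized version, when the local cost functions are smooth and nonconvex. For every connected undirected graph and every dimension $p$ of the decision variable, the threshold is given by a Grothendieck-type maximization involving the Laplacian pseudoinverse. Below it, for every choice of the other two parameters, the algorithms diverge on a quadratic problem with strongly convex global cost. Above it, with those parameters explicitly large, they converge sublinearly, and linearly under the Polyak–Łojasiewicz condition. Weighted graphs on $n$ agents with the same spectrum can have thresholds whose ratio is nearly $\sqrt{n-1}$. For every $p$, there are a graph and parameters for which the convergence guarantees hold in dimension $p$ and fail in dimension $p+1$. Deciding whether they hold is coNP-hard in each fixed dimension. The last two conclusions extend to gradient tracking, for which we also obtain the sharp spectral step size bound when the symmetric mixing matrix has all eigenvalues at least $1/2$.**

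***Index Terms*—ADMM, computational complexity, distributed nonconvex optimization, lower bound, Polyak–Łojasiewicz condition.**

## I. Introduction

Suppose that $n\ge2$ agents on a graph with Laplacian $L$ hold private cost functions $f_i$ with $L_f$-Lipschitz gradients, and wish to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Yi et al. [1] introduced a modified ADMM and a linearized ADMM (L-ADMM) for (1), the latter being a form of EXTRA [2]. Both have a consensus gain $\alpha$, a dual gain $\beta$, and a proximal parameter $\gamma$. It was proved in [1] that they approach stationarity at the rate $\mathcal O(1/T)$, and converge linearly if $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition. The parameters must satisfy conditions involving $L_f$ and the eigenvalues of $L$. Remarks 6 and 7 of [1] observe that these conditions are not tight and raise the issue of the global information they require.

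Sufficient conditions of this spectral type are known for many related algorithms; see, e.g., [3]–[6]. In [7], divergence was demonstrated when the local gradients are not Lipschitz. Sharp results are available for other function classes: exact worst-case rates of gradient tracking were derived in [8] for strongly convex costs, and a sharp coupling threshold was found in [9] for a gradient iteration with specially structured nonconvex costs. The semidefinite programming analyses in [10] and [11] give bounds that do not depend on $p$. Whether small dimension can help a fixed method was posed as an open problem for the heavy-ball method in [12]. To our knowledge, no necessary and sufficient condition on the dual gain is known under the assumptions of [1].

We show that the exact threshold is
$$\beta_p^*=L_f\sqrt{\Gamma_p(L)},\qquad \Gamma_p(L)=\max\Big\{\frac1n\sum_{i,j}L^\dagger_{ij}\langle d_i,d_j\rangle:\ d_i\in\mathbb R^p,\ \|d_i\|\le1,\ \sum_i d_i=0\Big\},\tag{2}$$
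where $L^\dagger$ is the pseudoinverse. Our contributions are as follows.

1) If $\beta\le\beta_p^*$, no choice of $\alpha$ and $\gamma$ yields the guarantees of [1]. If $\beta<\beta_p^*$, exponential divergence occurs even with strongly convex $f$ (Theorem 1).
2) If $\beta>\beta_p^*$, both guarantees hold in dimension $p$ once $\alpha$ and $\gamma$ exceed explicit bounds (Theorem 2).
3) For moderate $\alpha$ and $\gamma$, we prove the sharp spectral condition and characterize the graphs and dimensions in which it is necessary (Theorem 3). This also covers the gradient tracking algorithm DIGing [13] with a symmetric mixing matrix $W\ge\frac12I$.
4) The threshold can increase strictly from any dimension to the next. For weighted graphs, the spectrum determines it only within a factor $\sqrt{n-1}$, and it is NP-hard to compute for each fixed $p$ (Theorems 4–6).

Section II collects preliminaries. Section III proves the lower bound, and Section IV the convergence results. Section V constructs the examples, and Section VI concludes.

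*Notations:* $\rho(\cdot)$ and $\rho_2(\cdot)$ are the largest and the smallest positive eigenvalues. Matrix inequalities are in the semidefinite order, and $\|x\|_A^2=x^\top Ax$. An $n\times n$ matrix $A$ acts on $x=\mathrm{col}(x_1,\dots,x_n)\in\mathbb R^{np}$ as $A\otimes I_p$. We put $K=I-\frac1n\mathbf 1\mathbf 1^\top$, $\bar x=(I-K)x$, and $\tilde f(x)=\sum_if_i(x_i)$. Constants denoted by $C$ may depend on the graph, the algorithm parameters, $L_f$, and $p$. They never depend on the cost functions, the initial point, or time.

## II. Preliminaries

### A. Assumptions and Algorithms

We use the assumptions of [1].

*Assumption 1:* The weighted undirected graph is connected.

*Assumption 2:* $f$ attains its minimum value $f^*$.

*Assumption 3:* Each $\nabla f_i$ is $L_f$-Lipschitz.

*Assumption 4:* For some $\nu>0$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for all $x$.

Assumption 1 is in force throughout. Let $g_k=\nabla\tilde f(x_k)$ and consider
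$$x_{k+1}=x_k-Px_k-w_k-\eta g_{k+\sigma},\qquad w_{k+1}=w_k+Sx_{k+1},\qquad \bar w_0=0.\tag{3}$$
The algorithms of [1] are (3) with
$$\eta=1/\gamma,\qquad P=\eta\alpha L,\qquad S=\eta^2\beta^2L,\tag{4}$$
and $w_k$ equal to $\eta\beta$ times their dual variable. L-ADMM is the case $\sigma=0$. The modified ADMM is the case $\sigma=1$, where, as in [1], we always require $\gamma>L_f$ so that its subproblems are strongly convex. Their standard initialization is $w_0=0$.

More generally, we allow any commuting symmetric positive semidefinite $P$ and $S$ whose null spaces are spanned by $\mathbf 1$.

Denote
$$\ell=\eta L_f,\qquad u_k=x_{k+1}-x_k,\qquad h_k=\eta(g_{k+1}-g_k),\qquad G_k=\eta\bar g_k.$$
We call $(u,h)$ an *$\ell$-pair* if $\|h_i\|\le\ell\|u_i\|$ for every agent $i$. By Assumption 3, $(u_k,h_k)$ is an $\ell$-pair. From (3), $\bar w_k=0$ and
$$\bar u_k=-G_{k+\sigma},\qquad u_{k+1}-u_k+Pu_k+Sx_{k+1}=-h_{k+\sigma}.\tag{5}$$

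### B. Admissible Parameters

With $g_k^0=\nabla\tilde f(\bar x_k)$, let
$$R_k=\|x_k\|_K^2+\|w_k+\eta g_k^0\|_K^2+\eta^2\|\bar g_k^0\|^2,$$
$$\hat V_k=\|x_k\|_K^2+\|w_k+\eta g_k^0\|_K^2+\tilde f(\bar x_k)-nf^*.$$
Up to constant weights, these are the stationarity and optimality measures of [1]. Since $\|\nabla f\|^2\le2L_f(f-f^*)$ and $\eta\|g_k-g_k^0\|\le\ell\|x_k\|_K$, for $\ell<1$ we have
$$\|w_k+\eta g_k\|^2+\|G_k\|^2+\|u_k\|^2\le C\hat V_k.\tag{6}$$

*Definition 1:* Algorithm (3) is *$p$-admissible* if $\sum_{k\ge0}R_k\le C\hat V_0$ for all cost functions on $\mathbb R^p$ satisfying Assumptions 2 and 3 and all initial points with $\bar w_0=0$.

This is the conclusion of [1, Theorems 1 and 3], and it gives $\min_{k\le T}R_k=\mathcal O(1/T)$. It also implies the conclusion of [1, Theorems 2 and 4].

*Lemma 1:* (i) If (3) is $p$-admissible and Assumptions 2–4 hold, then $\hat V_k\le C_\nu(1-1/C_\nu)^k\hat V_0$, where $C_\nu=C\max\{1,1/(2\nu\eta^2)\}>1$.

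(ii) The uniform bound $\sum_k\|u_k\|^2\le C\hat V_0$ implies $p$-admissibility.

*Proof:* **(i)** Assumption 4 gives $\hat V_k\le\max\{1,1/(2\nu\eta^2)\}R_k$. Restarting the algorithm at time $k$, the tail $J_k=\sum_{j\ge k}\hat V_j$ satisfies $J_k\le C_\nu\hat V_k=C_\nu(J_k-J_{k+1})$. Hence $\hat V_k\le J_k\le(1-1/C_\nu)^kJ_0$.

**(ii)** From (5), $\|x_{k+1}\|_K\le C(\|u_k\|+\|u_{k+1}\|)$. From (3), $\|w_k+\eta g_k^0\|\le C(\|u_k\|+\|x_k\|_K)$. Finally, $R_k=\|x_k\|_K^2+\|w_k+\eta g_k^0\|^2$. ∎

### C. The Graph Quantity $\Gamma_p$

Define $\Gamma_p(S)$ as in (2), with $S^\dagger$ in place of $L^\dagger$. Under (4),
$$\ell^2\Gamma_p(S)=(\beta_p^*/\beta)^2.\tag{7}$$

*Definition 2:* The *Fiedler space* of $S$ is its eigenspace for $\rho_2(S)$. A *unit labeling* of $S$ in $\mathbb R^p$ is a family of unit vectors $d_1,\dots,d_n\in\mathbb R^p$ such that every column of the matrix with rows $d_i^\top$ lies in the Fiedler space.

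*Lemma 2:* $\Gamma_p(S)$ is nondecreasing in $p$, and
$$\frac1{(n-1)\rho_2(S)}\le\Gamma_p(S)\le\frac1{\rho_2(S)}.$$
The upper bound is attained if and only if $S$ has a unit labeling in $\mathbb R^p$.

*Proof:* Monotonicity is clear. The upper bound and its equality case follow from $\|d\|_{S^\dagger}^2\le\|d\|^2/\rho_2(S)\le n/\rho_2(S)$. For the lower bound, take $d=q/\|q\|_\infty$ with $q$ a unit vector in the Fiedler space. Since $q\perp\mathbf 1$, we have $\|q\|_\infty^2\le(n-1)/n$. ∎

## III. Lower Bound on the Dual Gain

In this section, we construct the hard instances. By (7), the two hypotheses below read $\beta\le\beta_p^*$ and $\beta<\beta_p^*$ for the algorithms of [1].

*Theorem 1:* Consider (3), with $\ell<1$ if $\sigma=1$.

(i) If $\ell^2\Gamma_p(S)\ge1$, then there are quadratic cost functions on $\mathbb R^p$ satisfying Assumptions 2–4 and a point $x_0$ such that, with $w_0=0$, $\|x_k\|_K$ is a positive constant and $\|x_k\|\to\infty$. In particular, (3) is not $p$-admissible.

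(ii) If $\ell^2\Gamma_p(S)>1$, then there are such quadratic cost functions with $f(x)=\frac\nu2\|x\|^2$, $\nu>0$, for which, with $w_0=0$, $\|x_k\|+\|x_{k+1}\|$ grows exponentially for every $x_0$ outside a hyperplane.

*Proof:* Write $\Gamma=\Gamma_p(S)$ and let $d$ attain this maximum. Fix a unit vector $e\in\mathbb R^p$ and put
$$H_i=ed_i^\top+d_ie^\top-\langle e,d_i\rangle I_p.$$
Then $H_ie=d_i$ and $\sum_iH_i=0$. If $d_i=(c,q)$ in the splitting $\mathbb Re\oplus e^\perp$, then $H_i^2=\mathrm{diag}(c^2+\|q\|^2,\ c^2I+qq^\top)$. Thus $\|H_i\|=\|d_i\|\le1$.

Denote $H=\mathrm{diag}(H_1,\dots,H_n)$ and $\mathbf e=\mathbf 1\otimes e$, so that $H\mathbf e=d$. Take
$$f_i(x)=\frac t{2\eta}x^\top H_ix+\frac\nu2\|x\|^2,\qquad t>0,\quad \nu\ge0,\quad t+\eta\nu\le\ell.$$
Assumptions 2–4 hold. When $\nu=0$, Assumption 4 holds with any constant because $f\equiv0$.

**(i)** Let $\nu=0$, $t=\Gamma^{-1/2}$, and $\xi=-tS^\dagger d\ne0$. Define
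$$x_k=k\mathbf e+\xi,\qquad w_k=-\mathbf e-P\xi-tHx_{k+\sigma}.$$
The first equation of (3) holds by construction. The second holds since $w_{k+1}-w_k=-td=Sx_{k+1}$.

We next check that $\bar w_0=0$. The blocks of $w_0$ sum to $-ne+t^2Ze$, where $Z=\sum_{i,j}S^\dagger_{ij}H_iH_j$ is symmetric. For any unit vector $e'$, the family $(H_ie')_i$ is feasible in (2). Hence $e'^\top Ze'\le n\Gamma$, with equality at $e'=e$. Therefore $Ze=n\Gamma e$, and $\bar w_0=0$.

Finally, let $w_0'$ be any prescribed vector with $\bar w_0'=0$. Add $\eta^{-1}\langle w_{i,0}-w_{i,0}',x\rangle$ to $f_i$ and start from $(x_0,w_0')$. This changes neither $f$ nor $\{x_k\}$. Taking $w_0'=0$ proves (i).

**(ii)** Fix $t\in(\Gamma^{-1/2},\ell)$ and let $A=tH+\eta\nu I$. The first equation of (3) is $B_1x_{k+1}=B_0x_k-w_k$, where $B_1=I+\sigma A>0$ and $B_0=I-P-(1-\sigma)A$. For $z>1$, consider the symmetric matrix
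$$B(z)=zB_1-B_0+\frac z{z-1}S=(z-1)I+P+z^\sigma A+\frac z{z-1}S.$$
For $\nu=0$ and $y=\mathbf e-stS^\dagger d$, as $s\downarrow0$ we have
$$y^\top B(1+s)y=sn-2st^2n\Gamma+st^2n\Gamma+\mathcal O(s^2)=sn(1-t^2\Gamma)+\mathcal O(s^2).$$
Fix $s>0$ making this negative. It stays negative for a small $\nu>0$, which we also fix. Since $B(z)>0$ for large $z$, there are $z>1$ and $q\ne0$ with $B(z)q=0$.

Let $\psi_k=\langle B_0q,x_k\rangle-\frac z{z-1}\langle q,w_k\rangle$. From (3) and $B(z)q=0$,
$$\psi_{k+1}=z\langle q,B_1x_{k+1}\rangle-\frac z{z-1}\langle q,w_k\rangle=z\psi_k.$$
Moreover, $B_0q\ne0$ because $q^\top B_0q\ge zq^\top B_1q>0$. So, with $w_0=0$, we have $\psi_0\ne0$ outside a hyperplane. Since $w_k=B_0x_k-B_1x_{k+1}$, the quantity $z^k|\psi_0|$ is at most a constant times $\|x_k\|+\|x_{k+1}\|$. ∎

*Remark 1:* The solution in (i) explains the threshold. When the agents move together, their dual variables must follow the changing local gradients, and this requires the disagreement $\xi$. The disagreement in turn biases the average gradient so as to push the agents forward. At $\beta=\beta_p^*$, this bias sustains the motion by itself.

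## IV. Matching Convergence Results

In this section, we show that nonquadratic cost functions do not raise the threshold. We start with a relation between consecutive iterates. Denote
$$\Phi_k=\eta\big(\tilde f(x_k)-nf^*-\langle g_k,Kx_k\rangle\big)+\frac{1-2\sigma}4\|G_k\|^2.$$

*Lemma 3:* If Assumptions 2 and 3 hold and $\ell<1$, then $-\frac\ell2\|x_k\|_K^2\le\Phi_k\le C\hat V_k$ and
$$\Phi_{k+1}-\Phi_k\le-\|\bar u_k\|^2+\frac14\|\bar h_k\|^2-\frac12\langle h_k,K(x_k+x_{k+1})\rangle+\frac{\ell^2\|u_k\|^2-\|h_k\|^2}{4\ell}.\tag{8}$$

*Proof:* Smoothness gives
$$nf^*\le\tilde f(\bar x_k-\bar g_k/L_f)\le\tilde f(x_k)-\langle g_k,Kx_k\rangle+\frac{L_f}2\|x_k\|_K^2-\frac{\|\bar g_k\|^2}{2L_f},$$
which implies the lower bound. The upper bound follows from (6) and $\tilde f(x_k)-\langle g_k,Kx_k\rangle\le\tilde f(\bar x_k)+\frac{L_f}2\|x_k\|_K^2$.

The function $F=\tilde f+\frac{L_f}2\|\cdot\|^2$ is convex with $2L_f$-Lipschitz gradient. Hence
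$$F(x_k)\ge F(x_{k+1})-\langle\nabla F(x_{k+1}),u_k\rangle+\frac{\|\nabla F(x_{k+1})-\nabla F(x_k)\|^2}{4L_f}.$$
Expanding gives the interpolation inequality of [14],
$$\eta\big(\tilde f(x_{k+1})-\tilde f(x_k)\big)\le\frac\eta2\langle g_k+g_{k+1},u_k\rangle+\frac{\ell^2\|u_k\|^2-\|h_k\|^2}{4\ell}.$$
The increment of $\eta\langle g_k,Kx_k\rangle$ is $\frac\eta2\langle g_k+g_{k+1},Ku_k\rangle+\frac12\langle h_k,K(x_k+x_{k+1})\rangle$. Also, by (5),
$$\frac12\langle G_k+G_{k+1},\bar u_k\rangle=-\|\bar u_k\|^2+\frac14\|\bar h_k\|^2-\frac{1-2\sigma}4\big(\|G_{k+1}\|^2-\|G_k\|^2\big).$$
Combining these three relations gives (8). ∎

### A. Convergence Above the Threshold

For the algorithms of [1] with $\beta>\beta_p^*$, denote
$$\delta=1-\frac{\beta_p^*}\beta,\qquad \mu=\frac{L_f^2}{\beta^2\rho_2(L)},\qquad \epsilon=\frac{L_f}{\alpha\rho_2(L)},\qquad U_T^2=\sum_{k=0}^{T-1}\|u_k\|^2.$$

*Lemma 4:* Let Assumptions 2 and 3 hold on $\mathbb R^p$. If $\beta>\beta_p^*$, $\epsilon<1$, $\alpha^2\rho_2(L)\ge4\beta^2$, and $\gamma\ge\alpha\rho(L)$, then for all $T\ge1$,
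$$U_T^2\le(1-\delta+\kappa)U_T^2+C\big(\hat V_0+\hat V_0^{1/2}U_T\big),\tag{9}$$
where
$$\kappa=2\epsilon^2+\sqrt2\,\epsilon\mu+\frac\epsilon4+\frac5\delta\Big(\frac{4\epsilon^2}\mu+3\sqrt2\,\epsilon+2\mu\epsilon^2\Big).$$

*Proof:* See Appendix A. ∎

*Theorem 2:* Let $m=\max\{\mu,1/\mu\}$. If
$$\beta>\beta_p^*,\qquad \alpha\ge\frac{60\,mL_f}{\delta^2\rho_2(L)},\qquad \gamma\ge\alpha\rho(L),$$
then the modified ADMM and L-ADMM are $p$-admissible. Consequently, for either algorithm, some $\alpha$ and $\gamma$ make it $p$-admissible if and only if $\beta>\beta_p^*$.

*Proof:* We have $\epsilon m\le\delta^2/60$. Thus $\ell\le\epsilon<1$ and $\alpha^2\rho_2(L)/\beta^2=\mu/\epsilon^2\ge4$, so Lemma 4 applies. Moreover,
$$\kappa\le\Big(2+\sqrt2+\frac14+20+15\sqrt2+10\Big)\frac{\epsilon m}\delta\le\frac{11}{12}\delta.$$
Then (9) gives $U_T^2\le C\hat V_0$ for all $T$, and Lemma 1(ii) gives admissibility. The necessity of $\beta>\beta_p^*$ is Theorem 1(i). ∎

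### B. Convergence With Moderate Parameters

Theorem 2 takes $\alpha$ large when $\beta$ is close to $\beta_p^*$. Up to the spectral bound in Lemma 2, this is unnecessary. We assume in this subsection that
$$2S\le P^2,\qquad P\le\tfrac34I.\tag{10}$$
Under (4), this means $\alpha^2\rho_2(L)\ge2\beta^2$ and $\gamma\ge\frac43\alpha\rho(L)$.

*Lemma 5:* Let Assumptions 2 and 3 and (10) hold, and let $\ell\le\frac57\rho_2(P)$. Then there is a nonnegative sequence $\{V_k\}_{k\ge\sigma}$ with $V_\sigma\le C\hat V_0$ and $V_{k+1}\le V_k-\Psi_\ell(u_k,h_k)$, where
$$\Psi_\ell(u,h)=\|u\|^2-\|h\|_{S^\dagger}^2-\frac14\|\bar h\|^2-\frac{\ell^2\|u\|^2-\|h\|^2}{4\ell}+c\|u\|_K^2$$
and $c>0$ depends only on $P$ and $S$.

*Proof:* See Appendix B. ∎

*Theorem 3:* Let (10) hold, and let $\ell_0=\sqrt{\rho_2(S)}$.

(i) If $\eta L_f<\ell_0$, then (3) is $p$-admissible for every $p$.

(ii) If $S$ has no unit labeling in $\mathbb R^p$, then there is $\ell_1>\ell_0$, depending only on $P$, $S$, and $p$, such that (3) is $p$-admissible whenever $\eta L_f\le\ell_1$.

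(iii) If $S$ has a unit labeling in $\mathbb R^p$, then (3) is not $p$-admissible when $\eta L_f\ge\ell_0$.

*Proof:* From (10), $\ell_0\le\rho_2(P)/\sqrt2<\frac57\rho_2(P)<1$. Rearranging gives
$$\Psi_{\ell_0}(u,h)=\Big(\frac1{\ell_0^2}-\frac1{4\ell_0}\Big)\big(\ell_0^2\|u\|^2-\|h\|^2\big)+\Big(\frac1{\ell_0^2}-\frac14\Big)\|\bar h\|^2+\|h\|^2_{K/\ell_0^2-S^\dagger}+c\|u\|_K^2.\tag{11}$$
All four terms are nonnegative on $\ell_0$-pairs. Since Assumption 3 remains true when $L_f$ is increased, Lemma 5 may be applied with any $\ell\in[\eta L_f,\frac57\rho_2(P)]$.

**(i)** Apply Lemma 5 with $\ell=\ell_0$. Since $\|h_k\|\le\eta L_f\|u_k\|$, the first term of (11) is at least a fixed positive multiple of $\|u_k\|^2$. Sum over $k$ and use (6) and Lemma 1(ii).

**(ii)** Suppose that (11) vanishes at an $\ell_0$-pair with $\|u\|=1$. Then $Ku=0$, all blocks of $h$ have norm $\ell_0/\sqrt n$, and each coordinate of $h$ lies in the Fiedler space. This yields a unit labeling, a contradiction.

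Hence $\Psi_{\ell_0}(u,\ell_0h')>0$ on the compact set of $1$-pairs $(u,h')$ with $\|u\|=1$. By continuity, $\Psi_{\ell_1}(u,\ell_1h')$ has a positive minimum on this set for some $\ell_1\in(\ell_0,\frac57\rho_2(P)]$. By homogeneity, we conclude as in (i) with $\ell=\ell_1$.

**(iii)** By Lemma 2, $\Gamma_p(S)=\ell_0^{-2}$, so Theorem 1(i) applies. ∎

*Remark 2:* Under (4), the condition in (i) is $\beta^2\rho_2(L)>L_f^2$. With $\chi=\rho(L)/\rho_2(L)$, one admissible choice is
$$\beta=1.05L_f/\sqrt{\rho_2(L)},\qquad\alpha=1.5L_f/\rho_2(L),\qquad\gamma=2\chi L_f.$$
The conditions in [1] imply $\alpha>\chi\beta$, $\beta>\sqrt2L_f$, and $\gamma>\alpha^2/(2\beta)$. They therefore require $\gamma>\chi^2L_f/\sqrt2$.

We next consider DIGing [13]:
$$x_{k+1}=Wx_k-\eta q_k,\qquad q_{k+1}=Wq_k+g_{k+1}-g_k,\qquad q_0=g_0.$$

*Corollary 1:* Let $W\ge\frac12I$ be symmetric and doubly stochastic, with second largest eigenvalue $\lambda_2<1$. Then every step size $\eta<(1-\lambda_2)/L_f$ is $p$-admissible. The supremum $\eta_p^*$ of the $p$-admissible step sizes equals $(1-\lambda_2)/L_f$ if and only if $I-W$ has a unit labeling in $\mathbb R^p$.

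*Proof:* With $w_k=\eta(q_k-g_k)+(W^2-W)x_k$, DIGing is (3) with $\sigma=0$, $P=I-W^2$, and $S=(I-W)^2$. Since $P^2=(I+W)^2S\ge\frac94S$ and $P\le\frac34I$, Theorem 3 applies. By the last step in the proof of Theorem 1(i), failure also occurs with the initialization $q_0=g_0$. ∎

*Remark 3:* For a variant of gradient tracking, step sizes proportional to the spectral gap, up to constant and logarithmic factors, were obtained in [6], which also treats noise and more general mixing matrices. For deterministic DIGing with $W\ge\frac12I$, Corollary 1 gives the exact constant and all cases of equality.

## V. Examples

### A. Dependence on the Dimension

*Theorem 4:* For every $p\ge1$, there is a connected unweighted graph with $\beta_p^*<\beta_{p+1}^*$. On this graph, for every $\beta\in(\beta_p^*,\beta_{p+1}^*)$ and $\alpha,\gamma$ as in Theorem 2, both algorithms of [1] are $p$-admissible, yet diverge exponentially on a quadratic problem in $\mathbb R^{p+1}$ with strongly convex $f$. Moreover, DIGing with $W=I-L/(2\rho(L))$ has $\eta_p^*>\eta_{p+1}^*$.

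*Proof:* By Lemma 2, Theorems 1 and 2, and Corollary 1, it suffices to find a graph whose Laplacian has a unit labeling in $\mathbb R^{p+1}$ but none in $\mathbb R^p$.

**(i)** For $p\ne2$, take the line graph of the complete graph on $r=p+2$ vertices. If $N$ is the unsigned vertex–edge incidence matrix of the complete graph, then $L=(2r-2)I-N^\top N$ and $NN^\top=(r-2)I+\mathbf 1\mathbf 1^\top$. Hence $\rho_2(L)=r$, with Fiedler space $\{N^\top c:c\perp\mathbf 1\}$.

A unit labeling thus has the form $d_{\{i,j\}}=c_i+c_j$ with $\sum_ic_i=0$. The Gram matrix $X$ of the vectors $c_i$ satisfies $X_{ii}+X_{jj}+2X_{ij}=1$ for $i\ne j$. Summing over $j\ne i$ gives
$$(r-4)X_{ii}+\mathrm{tr}X=r-1.$$
Since $r\ne4$, the diagonal entries are all equal, and then so are the off-diagonal entries. As $X\mathbf 1=0$ and $X\ne0$, the rank of $X$ is $r-1=p+1$. Conversely, a suitably scaled centered regular simplex in $\mathbb R^{p+1}$ gives a unit labeling.

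**(ii)** For $p=2$, take the icosahedron, whose vertices are $(0,\pm1,\pm\phi)$ and their cyclic shifts, with $\phi=(1+\sqrt5)/2$. Its Laplacian eigenvalues are $0$, $5-\sqrt5$, $6$, and $5+\sqrt5$, with multiplicities $1,3,5,3$. The three coordinates span the Fiedler space.

A unit labeling is thus a map $v\mapsto Yv$ such that $X=Y^\top Y$ satisfies $v^\top Xv=1$ at every vertex. Changing signs shows that $X$ is diagonal. The three equations $X_{ii}+\phi^2X_{i+1,i+1}=1$, with cyclic indices, then have the unique solution $X=I/(1+\phi^2)$, which has rank three. ∎

### B. Insufficiency of the Spectrum

*Theorem 5:* For fixed $L_f$ and $p$, the thresholds $\beta_p^*$ of two connected weighted graphs on $n$ agents with the same Laplacian spectrum differ by a factor of at most $\sqrt{n-1}$. For every even $n$, this factor can be approached arbitrarily closely.

*Proof:* The bound follows from Lemma 2. For a nonempty proper subset $\mathcal A$ of the agents, let $q\perp\mathbf 1$ be a unit vector that is constant on $\mathcal A$ and on its complement. Then $q_iq_j\ge-1/n$. So, for $0<t<1$, the matrix $L=K-(1-t)qq^\top$ is the Laplacian of a weighted complete graph. Its spectrum is $0,t,1,\dots,1$ for every $\mathcal A$, and $L^\dagger=K+(1/t-1)qq^\top$.

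If $|\mathcal A|=n/2$, then $\sqrt n\,q$ is a unit labeling, and $\Gamma_p(L)=1/t$. If $\mathcal A=\{1\}$, then every feasible $d$ satisfies $\|\sum_iq_id_i\|^2=\frac n{n-1}\|d_1\|^2$, so $\Gamma_p(L)\le1+\frac{1/t-1}{n-1}$. Let $t\downarrow0$. ∎

### C. Computational Hardness

*Theorem 6:* Fix $p\ge1$, $L_f=1$, and $(\alpha,\beta,\gamma)=(2,1,6)$. For either algorithm of [1], deciding $p$-admissibility on a given graph with rational weights is coNP-hard. The same holds for DIGing with $W=I-L/4$ and $\eta=1/4$. Deciding whether $\beta_p^*\ge1$ is NP-hard.

*Proof:* We reduce from PARTITION, which is NP-complete [15]: given positive integers $a_1,\dots,a_r$, $r\ge2$, decide whether $\sum_l\pm a_l=0$ for some choice of signs.

In the variables $\xi_1,\dots,\xi_r,e_1,\dots,e_{p-1}$, consider the linear forms
$$\xi_l,\qquad e_j,\qquad\tfrac15(3e_i+4e_j)\ \ (i<j),\qquad\tfrac15(3\xi_l+4e_j),$$
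together with their negatives. Create one agent for each form. Let $\mathbb F\subset\mathbb R^n$ consist of the vectors of values of these forms at real arguments with $\sum_la_l\xi_l=0$. Then $\{0\}\ne\mathbb F\subset\mathbf 1^\perp$, and the orthogonal projector $\Pi$ onto $\mathbb F$ is rational and computable in polynomial time. Put
$$L=(1+1/n)K-\Pi/n.$$
Since $|\Pi_{ij}|\le1$, all off-diagonal entries are negative, so $L$ is a Laplacian. It has $\rho_2(L)=1$, Fiedler space $\mathbb F$, and $\rho(L)\le2$.

A unit labeling amounts to choosing the variables in $\mathbb R^p$, with $\sum_la_l\xi_l=0$, so that every form has norm one. The norm conditions say exactly that the $e_j$ are orthonormal and that each $\xi_l$ is a unit vector orthogonal to all of them. There are only two such vectors, and they are opposite. Hence a unit labeling exists if and only if the PARTITION instance is solvable.

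For the stated parameters, (10) holds and $\eta L_f=\ell_0$. Theorem 3 and Lemma 2 complete the proof. ∎

*Remark 4:* Hardness results are classical for robust linear stability [16], and the passage from PARTITION to a fixed dimension is in the spirit of [17]. The additional ingredient here is Theorem 3(ii), which turns the absence of a partition into convergence for all smooth cost functions.

*Remark 5:* The threshold can be approximated efficiently within a factor $\sqrt{2\pi}$. Passing to Gram matrices shows that $\Gamma_p\le\Gamma_n$ for all $p$, and that
$$n\Gamma_n(L)=\max\{\mathrm{tr}(L^\dagger X):X\ge0,\ X_{ii}\le1,\ X\mathbf 1=0\}$$
is a semidefinite program. The $\pi/2$ theorem [18] states that, for $Q\ge0$, the maximum of $\mathrm{tr}(QX)$ over $X\ge0$ with $X_{ii}\le1$ is at most $\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Qs$. Since $Ks/2$ is feasible in (2), we get $\Gamma_1\le\Gamma_p\le\Gamma_n\le2\pi\Gamma_1$.

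## VI. Conclusion

We found the exact range of dual gains for which the algorithms of [1] can be tuned to retain their sublinear and linear guarantees. The threshold depends on the dimension and on more than the Laplacian spectrum. Unless P = NP, no polynomial-time test characterizes the admissible parameters on all weighted graphs in a fixed dimension. We have not determined the whole admissible region in $(\alpha,\beta,\gamma)$, nor the best constants in the convergence rates.

## Appendix

In both proofs, a *mode* is a scalar coordinate of $Kx$ in a common orthonormal eigenbasis of $P$ and $S$. The corresponding eigenvalues are denoted by $a>0$ and $b>0$.

### A. Proof of Lemma 4

Let $a_0=\rho_2(P)$, $b_0=\rho_2(S)$, and $\tau=a_0/(\sqrt2\,b_0)$. Every mode has $a\le1$, $a^2\ge4b$, and $a/b=a_0/b_0$. Also, $\epsilon=\ell/a_0\ge\ell$ and $\mu=\ell^2/b_0$.

Fix $T$ and write $U=U_T$. We write $X\lesssim Y$ for $X\le Y+C(\hat V_0+\hat V_0^{1/2}U)$. Let $\hat u(z)=\sum_{k=0}^{T-1}u_kz^{-k}$, and define $\hat h$ likewise. Integrals are taken over the unit circle with normalized measure, and we put
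$$s=|z-1|^2,\qquad\varphi=\frac1{1+\tau^2s}.$$

**(i) The disagreement dynamics.** With $y_k=K(w_k+\eta g_k)$, (3) gives
$$Kx_{k+1}=(K-P)x_k-y_k-\sigma Kh_k,\qquad y_{k+1}=y_k+Sx_{k+1}+Kh_k.$$
In each mode, the transfer function from $h$ to $x$ is $-z^\sigma/D(z)$, with characteristic polynomial
$$D(z)=(z-1)^2+a(z-1)+bz.$$
Its roots lie in the open unit disk, since $0\le D(0)<1$, $D(1)=b>0$, and $D(-1)=4-2a-b>0$. On the unit circle,
$$|D|^2=b^2+(a^2+ab-2b)s+(1-a)s^2\ge b^2+\frac{a^2s}2=\frac{b^2}\varphi,\tag{12}$$
$$\mathrm{Re}\big[\tfrac12(1+z)z^\sigma\overline D\big]=(1-s/4)(b-s+\sigma as)\le b.\tag{13}$$

Let $\xi_k$ be the response from zero initial state to the input $Kh_0,\dots,Kh_{T-1},0,0,\dots$. For $k\le T$, $Kx_k-\xi_k$ is the free response. By stability and (6), its squared norms sum to at most $C\hat V_0$. From Parseval's identity and (12),
$$\sum_k\|\xi_{k+1}-\xi_k\|^2\le2\epsilon^2U^2,\qquad\sum_k\|\xi_k\|^2\le\ell^2U^2/b_0^2.$$
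Hence $\|\xi_T\|^2=\sum_{k<T}\langle\xi_{k+1}+\xi_k,\xi_{k+1}-\xi_k\rangle\le2\sqrt2\,\epsilon\ell U^2/b_0$. It follows that
$$\sum_{k<T}\|u_k\|_K^2\lesssim2\epsilon^2U^2,\qquad\frac\ell2\|x_T\|_K^2\lesssim\sqrt2\,\epsilon\mu U^2.\tag{14}$$
Similarly, from (12) and (13),
$$-\frac12\sum_{k<T}\langle h_k,K(x_k+x_{k+1})\rangle\lesssim\int\varphi\|\hat h\|_{S^\dagger}^2.$$
Now sum (8), use $\frac14\|\bar h_k\|^2\le\|h_k\|^2/(4\ell)$ and the bounds on $\Phi_0$ and $\Phi_T$, and apply (14). We obtain
$$U^2\lesssim\Big(2\epsilon^2+\sqrt2\,\epsilon\mu+\frac\epsilon4\Big)U^2+\int\varphi\|\hat h\|_{S^\dagger}^2.\tag{15}$$

**(ii) An inequality specific to dimension $p$.** Let $(u,h)$ be an $\ell$-pair. Obtain $h'$ by projecting each block of $h$ onto the ball of radius $\ell\|\bar u\|/\sqrt n$. Then $\|h-h'\|\le\ell\|u\|_K$.

The blocks of $Kh'$ sum to zero and have norm at most $(\ell\|\bar u\|+\|\bar h'\|)/\sqrt n$. By the definition of $\Gamma_p$,
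$$\|h'\|_{S^\dagger}\le\sqrt{\Gamma_p(S)}\,\big(\ell\|\bar u\|+\|\bar h'\|\big).$$
From (7) and $\Gamma_p(S)\le1/b_0$, we get
$$\|h\|_{S^\dagger}\le(1-\delta)\|u\|+b_0^{-1/2}\big(\|\bar h\|+2\ell\|u\|_K\big).$$
By convexity of the square and the Cauchy–Schwarz inequality,
$$\mathcal Q(u,h):=(1-\delta)\|u\|^2+\frac5{\delta b_0}\big(\|\bar h\|^2+\ell^2\|u\|_K^2\big)-\|h\|_{S^\dagger}^2\ge0.\tag{16}$$

**(iii) Inserting the weight $\varphi$.** We combine (16) over all time lags, an idea from multiplier theory [19], [20].

Let $x_k'=x_{\min\{\max\{k,0\},T\}}$ for $k\in\mathbb Z$. For each $j\ge1$,
$$\big(x_{k+j}'-x_k',\ \ \eta\nabla\tilde f(x_{k+j}')-\eta\nabla\tilde f(x_k')\big)$$
is an $\ell$-pair. As a sequence in $k$, it has finite support and transform $\frac{z^j-1}{z-1}(\hat u,\hat h)$. Extend $\mathcal Q$ to a Hermitian form. Summing (16) over $k$ gives
$$\int\frac{|z^j-1|^2}s\,\mathcal Q(\hat u,\hat h)\ge0.$$
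Choose $r\in(0,1)$ with $r/(1-r)^2=\tau^2$. Then $|1-rz|^2=(1-r)^2/\varphi$, and
$$\sum_{j\ge1}r^j|z^j-1|^2=\frac{1+r}{1-r}-\frac{1-r^2}{|1-rz|^2}=\frac{1+r}{1-r}\,\tau^2s\varphi.$$
Since $|z^j-1|^2/s\le j^2$, we may sum under the integral. Hence $\int\varphi\,\mathcal Q(\hat u,\hat h)\ge0$. Using $\varphi\le1$ and (14),
$$\int\varphi\|\hat h\|_{S^\dagger}^2\lesssim\Big(1-\delta+\frac{10\mu\epsilon^2}\delta\Big)U^2+\frac5{\delta b_0}\int\varphi\|(I-K)\hat h\|^2.\tag{17}$$

**(iv) The average gradient.** Since $\bar h_k=G_{k+1}-G_k$,
$$(I-K)\hat h=(z-1)\sum_{k=1}^{T-1}G_kz^{-k}+G_Tz^{1-T}-G_0.$$
From (5), $\sum_{k=1}^{T-1}\|G_k\|^2\le U^2$ and $\|G_k+G_{k+1}\|\le3\|u_k\|$. Thus
$$\|G_T\|^2=\|G_0\|^2+\sum_{k<T}\langle G_k+G_{k+1},\bar h_k\rangle\le\|G_0\|^2+3\ell U^2.$$
We also have $s\varphi\le\tau^{-2}$ and $\int\varphi=(1+4\tau^2)^{-1/2}\le1/(2\tau)$. Therefore
$$\frac1{b_0}\int\varphi\|(I-K)\hat h\|^2\lesssim\Big(\frac2{\tau^2b_0}+\frac{3\ell}{\tau b_0}\Big)U^2=\Big(\frac{4\epsilon^2}\mu+3\sqrt2\,\epsilon\Big)U^2.\tag{18}$$
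Combining (15), (17), and (18) gives (9). ∎

### B. Proof of Lemma 5

We work in one mode and use $x_k,u_k,h_k$ for the scalar coordinates. For $k\ge\sigma$, let $j=k-\sigma$ and $\Delta=u_{j+1}-u_j$. By (5), $h_k=-(\Delta+au_j+bx_{j+1})$.

For $\sigma=0$, define
$$M_k=\Big(\frac a2+\frac b4\Big)x_k^2+x_ku_k+\Big(\frac ab+\frac14\Big)u_k^2,$$
$$c_1=\frac{a^2}b-2+a+\frac b4,\qquad c_2=\frac{1-a}b-\frac14.$$
For $\sigma=1$, define
$$M_k=\Big(\frac a2-\frac b4\Big)x_k^2+(1-a)x_ku_{k-1}+\Big(\frac ab+\frac{a+b-9}4\Big)u_{k-1}^2,$$
$$c_1=\frac{a^2}b-2+\frac b4,\qquad c_2=(1-a)\Big(\frac1b-\frac14\Big).$$
In both cases, substituting for $h_k$ and $x_{k+1}=x_k+u_k$ and expanding gives the identity
$$M_{k+1}-M_k-\frac12h_k(x_k+x_{k+1})=\frac{h_k^2}b-u_k^2-c_1u_j^2-c_2\Delta^2.\tag{19}$$
By (10), $2b\le a^2$ and $a\le\frac34$, so $c_1,c_2>0$. Since $u_k=u_j+\sigma\Delta$, we have $c_1u_j^2+c_2\Delta^2\ge cu_k^2$, where $c$ is half the minimum of all the numbers $c_1,c_2$.

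We next show that $M_k\ge\frac\ell2x_k^2$. Let $A$ and $B$ be the coefficients of $x_k^2$ and $u_j^2$ in $M_k-\frac\ell2x_k^2$. We use $\ell\le5a/7$ and $b\le a^2/2$.

If $\sigma=0$, then $A\ge a/7$ and $B\ge2/a$, so $4AB>1$. If $\sigma=1$, then
$$A\ge\frac a7-\frac{a^2}8\ge\frac{a(1-a)}7,\qquad B\ge\frac2a+\frac{a-9}4=\frac{(1-a)(8-a)}{4a},$$
so $4AB\ge(1-a)^2$. In both cases the quadratic form is nonnegative.

Let $V_k$ be $\Phi_k$ plus the sum of $M_k$ over all modes. By Lemma 3, $V_k\ge0$. Adding (19), summed over the modes, to (8) gives $V_{k+1}\le V_k-\Psi_\ell(u_k,h_k)$. Finally, $V_\sigma\le C\hat V_0$ follows from (6), the bound on $\Phi_0$, and, when $\sigma=1$, (8) at $k=0$. ∎

## References

[1] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Sublinear and linear convergence of modified ADMM for distributed nonconvex optimization," *IEEE Trans. Control Netw. Syst.*, 2023, doi: 10.1109/TCNS.2022.3186653.

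[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

[3] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[4] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization," arXiv:1912.12110.

[5] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," arXiv:2110.09993.

[6] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," arXiv:2202.03836.

[7] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662.

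[8] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[9] "Exact nonlinear stability of complementary networks for distributed estimation and optimization," arXiv:2612.12227.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[11] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," arXiv:2203.05963.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Open problem: Two riddles in heavy-ball dynamics," arXiv:2502.19916.

[13] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, no. 3, 2017.

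[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[16] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Syst.*, vol. 6, 1993.

[17] J. B. Saxe, "Embeddability of weighted graphs in k-space is strongly NP-hard," in *Proc. Allerton Conf. Commun. Control Comput.*, 1979.

[18] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[19] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.

[20] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.
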